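# MML is Consistent for Neyman-Scott if the Prior is Proper

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strict Minimum Message Length (SMML) was long held to be consistent even when the number of parameters grows with the data, until Brand gave a Neyman-Scott counterexample with an improper prior. We determine what happens for proper priors. An inequality valid in every dominated model shows that the SMML estimate passes any test whose size is small compared with $1/(D+1)$, where $D$ is the Kullback-Leibler risk of predicting a replicate of the data. This threshold is sharp. It follows that SMML is consistent for Neyman-Scott under every proper prior, at prior-almost every parameter value, and weakly consistent in every i.i.d. problem throughout the Kullback-Leibler support of the prior. For Neyman-Scott with a hierarchical normal prior we also find the exact limit law. The SMML estimate of the variance behaves as a draw from the posterior, as Wallace predicted, and has efficiency exactly $1/2$. For the variance of the group means, the same prediction is false.

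## I. Introduction

An estimator is *consistent* if, as observations accumulate, it converges to the parameter value that generated them. Consistency is hardest to obtain when each new batch of observations brings a new parameter with it. The standard example is due to Neyman and Scott [1].

**Definition 1.** In the *Neyman-Scott problem* one observes independent $x_{nj}\sim N(\mu_n,\sigma^2)$ for $n\le N$ and $j\le J$, and estimates $\theta=(\sigma^2,\mu_1,\dots,\mu_N)$. Here $J\ge2$ is fixed and $N\to\infty$.

Let $m=(m_1,\dots,m_N)$ be the vector of group means, let $k=N(J-1)$, and put
$$S^2=\frac1k\sum_{n,j}(x_{nj}-m_n)^2 .$$
The statistic $S^2$ is consistent for $\sigma^2$. The Maximum Likelihood estimate, $\frac{J-1}{J}S^2$, is not.

Strict Minimum Message Length (SMML) [2], [3] estimates $\theta$ using the two-part code of least expected length. A central claim made for it is that it remains consistent in problems of this kind. Dowe and Wallace [4] supported the claim by computing an approximation to SMML, the exact estimator being NP-hard to find [5]. Brand [6] then showed that the claim fails for Neyman-Scott under the improper prior $\sigma^{-N-1}$.

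MML, however, is a subjective Bayesian method, and its expected message length is a true expectation only when the prior is proper. We treat that case, without approximating the estimator, and obtain three results.

First, SMML is consistent for Neyman-Scott under *every* proper prior. Its error is almost surely $O(\sqrt{\log N/N})$, with no assumption of smoothness, independence or finite entropy on the prior (Theorem 2).

Second, this is an instance of a general inequality. If tests of size $\epsilon$ are given, one for each parameter value, then the SMML estimate is rejected with probability at most
$$50\,\big(\epsilon(D+1)\big)^{1/3},$$
where $D$ is a prediction risk no larger than the mutual information between parameter and data (Theorem 1). This yields analogues for SMML of the posterior consistency theorems of Doob [7] and Schwartz [8]. When $\epsilon D$ is large, SMML can be wrong almost always (Theorem 4).

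Third, for Neyman-Scott with a hierarchical normal prior we find the limit distribution of SMML (Theorem 5). In particular,
$$\sqrt N\left(\frac{\hat\sigma^2_{\rm SMML}}{\sigma^2}-1\right)\Rightarrow N\!\left(0,\frac4{J-1}\right),$$
whereas the limit variance for $S^2$ is $2/(J-1)$. To our knowledge, this is the first limit law for SMML in a problem of growing dimension.

## II. Definitions

### A. Notation

The observation $x$ and the parameter $\theta\in\Theta$ range over standard Borel spaces. The law $P_\theta$ has a jointly measurable density $f(x|\theta)$ with respect to a $\sigma$-finite measure. A prior $\Pi$ is always a probability measure, and its marginal is
$$r(x)=\int f(x|\theta)\,\Pi(d\theta).$$
The symbols $\mathrm{Prob}$ and $\mathbf E$ refer to the joint law of $(\theta,x)$. When a second prior $\Pi'$ is in use, we write $r'$, $\mathrm{Prob}'$ and $\mathbf E'$ for it. Sets and maps are assumed measurable, logarithms are natural, and $\Phi$ is the standard normal distribution function.

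### B. MML

A *code-book* is a map $F$ from observations to $\Theta$ with countable range. Put
$$q_F(\theta)=\mathrm{Prob}(F(x)=\theta),\qquad g_F(x)=q_F(F(x))\,f(x|F(x)).$$
The two-part message for $x$ has length $-\log g_F(x)$. Its expected excess over the best one-part message is
$$L(F)=\mathbf E\log\frac{r(x)}{g_F(x)}.$$
Since $\int g_F\le1$, this lies in $[0,\infty]$. It equals the objective $L_E+L_P$ of [6] whenever both of those terms are finite.

**Definition 2.** A code-book $F$ is *$\delta$-optimal* if $L(F)<\infty$ and $L(F)\le\inf L+\delta$.

SMML code-books are the case $\delta=0$, and, as in [3], the estimate is $F(x)$. Our results hold for every $\delta$-optimal code-book, so neither uniqueness nor attainment of the minimum is needed.

### C. The replication risk

Let $x'$ be a replicate of $x$, so that $x$ and $x'$ are independent with law $P_\theta$ given $\theta$.

**Definition 3.** The *replication risk* of $\Pi$ is
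$$D=\inf_{\tilde f}\ \mathbf E\log\frac{f(x|\theta)}{\tilde f(x|x')},$$
where $\tilde f$ ranges over conditional densities. The replication risk of $\Pi'$ is written $D'$.

Taking $\tilde f=r$ shows that $D$ is at most the mutual information $I(\theta;x)$. Unlike the mutual information, $D$ can often be bounded for all priors at once, by exhibiting a single good predictor.

## III. Context, earlier work, and aims

### A. The false oracle argument

Wallace [9] called a draw from the posterior a *false oracle*. Jointly with the data it has the law of the true parameter, so no test tells the two apart. He argued informally that the SMML estimate behaves in much the same way. If so, SMML should be consistent whenever the posterior is, and its rounding error should be as large as the sampling error.

### B. What is known about SMML's consistency

Barron and Cover [10] proved consistency for two-part codes built on a prescribed countable list of hypotheses, under conditions relating that list to the true distribution. SMML chooses its list by a new optimisation at each sample size, so such conditions cannot simply be assumed.

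Besides the counterexample of [6], Brand and Hendrey [11] found a discrete problem on which Maximum Likelihood is consistent and SMML is not. Makalic and Schmidt [12] proved consistency at the parametric rate in regular models of fixed dimension. They assume that the selected code point lies within that distance of the Maximum Likelihood estimate, and leave open the derivation of this localisation from optimality.

### C. Borrowed ideas

Summing the sizes of tests against the weights of a code is in the tradition of [8], [10]. Our random code-books adapt the Poisson construction of Li and El Gamal [13], whose theorem already gives $\inf L\le\log(I+1)+O(1)$ for $I=I(\theta;x)$. Together these two ideas bound the rejection probability by a multiple of $\log(I+2)/\log(1/\epsilon)$. That bound is empty when $I=\infty$, and it decays too slowly to give almost sure convergence or consistency at a specified parameter value.

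The limit law uses a Gaussian product inequality of Milman, Nakamura and Tsuji, in the form proved by Mulgund [14]. It also uses Mulgund's method of exponential tilting.

### D. Aims of this paper

We aim to find out how much of Wallace's argument is true, using nothing about the code-book except its optimality. For arbitrary priors our conclusions hold at almost every parameter value. At a specified value they need a support condition, as they must, because SMML under a point-mass prior ignores the data. The limit law is proved for hierarchical normal priors only.

## IV. SMML analysis

### A. Competing code-books

A *list* $\Lambda$ is a countable family of entries $(\theta_j,w_j)$ with $w_j>0$. Its *weight* is $w=\sum_jw_j$, and we put $g_\Lambda(x)=\sup_jw_jf(x|\theta_j)$, with $g_\Lambda=0$ for the empty list. Optimality will be used only through the next lemma.

**Lemma 1.** *If $F$ is $\delta$-optimal and $\Lambda$ has finite weight $w$, then*
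$$\mathbf E\log^+\frac{g_\Lambda}{g_F}\le\log(1+w)+\delta .$$
*In particular, $\mathrm{Prob}(g_\Lambda\ge e\,g_F)\le w+\delta$.*

*Proof.* We may assume that $\Lambda$ is non-empty. The sum $\sum_jw_jf(x|\theta_j)$ is integrable, so the supremum defining $g_\Lambda$ is attained almost everywhere. Let $F'$ agree with $F$ where $g_F\ge g_\Lambda$, and elsewhere select the first entry attaining $g_\Lambda$. The numbers
$$\tilde q(\theta)=\frac{q_F(\theta)+\sum_{j:\theta_j=\theta}w_j}{1+w}$$
sum to $1$ and satisfy
$$\tilde q(F'(x))\,f(x|F'(x))\ge\frac{\max(g_F,g_\Lambda)}{1+w}.$$
The ratio $\tilde q(F'(x))/q_{F'}(F'(x))$ has mean at most $1$, so its logarithm has mean at most $0$. Therefore
$$L(F')\le L(F)-\mathbf E\log^+(g_\Lambda/g_F)+\log(1+w).$$
Now use $L(F')\ge L(F)-\delta$. ∎

To build a good competitor, we must guess the value of $\imath(\theta,x)=\log\big(f(x|\theta)/r(x)\big)$ before seeing $x$. A replicate supplies the guess. Its error is
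$$\Delta=\imath(\theta,x)-\imath(\theta,x').$$

**Lemma 2.** $\mathbf E|\Delta|\le2(D+1)$.

*Proof.* For any $\tilde f$ of finite risk,
$$\Delta=\log\frac{f(x|\theta)}{\tilde f(x|x')}+\log U,\qquad U=\frac{r(x')\,\tilde f(x|x')}{r(x)\,f(x'|\theta)}.$$
Integrating first over $\theta$ gives $\mathbf EU\le\iint r(x')\tilde f(x|x')\,dx\,dx'=1$. Also $\mathbf E[\tilde f(x|x')/f(x|\theta)]\le1$. Applying $\log^+v\le v/e$ to both of these variables,
$$\mathbf E\Delta^+\le\mathbf E\log\frac{f(x|\theta)}{\tilde f(x|x')}+\frac2e .$$
The law of $\Delta$ is symmetric, so $\mathbf E|\Delta|=2\mathbf E\Delta^+$. ∎

For $W\ge1$, let $\pi_W(x)=\mathrm{Prob}(|\Delta|\le W\mid x)$. Lemma 2 gives
$$\mathbf E(1-\pi_W)\le 2(D+1)/W.\tag{1}$$

**Lemma 3.** *For $a,\lambda>0$ and $W\ge1$ there is a random list of expected weight at most $3W\lambda a$ with the following property. For almost every $x$, the inequality $g_\Lambda(x)\ge a\,r(x)/e$ holds with probability at least $1-e^{-\lambda\pi_W(x)}$.*

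*Proof.* Take a Poisson process of triples $(\theta,x',s)$, with $s\in[-W,W+1]$, of intensity
$$\lambda\,e^{\imath(\theta,x')+s}\,\Pi(d\theta)\,P_\theta(dx')\,ds .$$
For each triple, enter $\theta$ in the list with weight $ae^{-\imath(\theta,x')-s}$. The expected weight of the list is $(2W+1)\lambda a$.

Fix $x$. An entry with $\Delta\le s\le\Delta+1$ has weight times likelihood equal to $a\,r(x)e^{\Delta-s}\ge a\,r(x)/e$. The number of such entries is Poisson, with mean at least
$$\lambda\iint e^{\imath(\theta,x)}\,\mathbf 1\{|\Delta|\le W\}\,P_\theta(dx')\,\Pi(d\theta).$$
This equals $\lambda\pi_W(x)$, because $e^{\imath(\theta,x)}\Pi(d\theta)$ is the posterior. ∎

Lemma 3 also shows that if $D<\infty$, then $\delta$-optimal code-books exist for every $\delta>0$. Join the lists with $W=\lambda=2^n$ and $a=8^{-n}$, for $n\ge1$. By (1), the $n$th list fails with probability $O(2^{-n})$. Some realisation therefore has finite weight and finite $\mathbf E\log^+(r/g_\Lambda)$. Selecting its best entry for each $x$ gives a code-book with finite $L$.

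### B. Relating SMML to tests

In the next theorem the code-book is designed for $\Pi$, while the data may come from another prior $\Pi'$, for instance a point mass.

**Theorem 1.** *Let $F$ be $\delta$-optimal for $\Pi$. Let $\epsilon>0$, and let $A_\theta$ be sets with $P_\theta(A_\theta)\le\epsilon$ for every $\theta$. Then for every prior $\Pi'$ and every $M\ge1$,*
$$\mathrm{Prob}'\big(x\in A_{F(x)},\ r'(x)\le Mr(x)\big)\le50\big(M\epsilon(D'+1)\big)^{1/3}+2M\delta .$$
*In particular,*
$$\mathrm{Prob}\big(x\in A_{F(x)}\big)\le50\big(\epsilon(D+1)\big)^{1/3}+2\delta .$$

*Proof.* Let $B=\{x:x\in A_{F(x)}\}$. Then $\int_Bg_F\le\sum_\theta q_F(\theta)P_\theta(A_\theta)\le\epsilon$. Hence, for any $K>0$,
$$\mathrm{Prob}'(x\in B,\ g_F\ge r'/K)\le K\epsilon .\tag{2}$$
It remains to bound the probability of $E=\{g_F<r'/K,\ r'\le Mr\}$.

Apply Lemma 3 to $\Pi'$, with $\lambda=1$ and $a=e^2/K$. For $x\in E$, the resulting list has $g_\Lambda(x)\ge e\,g_F(x)$ with probability at least $1-e^{-\pi'_W(x)}\ge\pi'_W(x)/2$. On the other hand, for each realisation of the list, Lemma 1 gives
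$$\mathrm{Prob}'(E,\ g_\Lambda\ge e\,g_F)\le M(w+\delta).$$
Averaging over the list and using (1) for $\Pi'$,
$$\frac12\left(\mathrm{Prob}'(E)-\frac{2(D'+1)}W\right)\le M\left(\frac{3e^2W}K+\delta\right).$$
Together with (2), this bounds the probability in the theorem by
$$K\epsilon+\frac{2(D'+1)}W+\frac{6e^2MW}K+2M\delta .$$
Let $\alpha=(M\epsilon(D'+1))^{1/3}$, which we may assume is at most $1$. The choices $K=\alpha/\epsilon$ and $W=(D'+1)/\alpha$ give $(3+6e^2)\alpha+2M\delta$, and $3+6e^2<50$. ∎

**Corollary 1.1.** *Let $\psi(\theta)$ take values in a space with metric $d$. Suppose that some estimator $\tilde\psi$ satisfies $P_\theta\big(d(\tilde\psi,\psi(\theta))>\eta\big)\le\epsilon$ for every $\theta$. Then every $\delta$-optimal $F$ satisfies*
$$\mathrm{Prob}\big(d(\psi(F(x)),\psi(\theta))>2\eta\big)\le\epsilon+50\big(\epsilon(D+1)\big)^{1/3}+2\delta .$$

*Proof.* Take $A_\theta=\{d(\tilde\psi,\psi(\theta))>\eta\}$ and use the triangle inequality. ∎

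The code-book does not depend on $\psi$. Along any sequence of problems with bounded $D$, SMML therefore attains, in probability under the prior, every rate that some estimator attains uniformly, for every functional.

### C. Consistency

**Lemma 4.** *In the Neyman-Scott problem with $k\ge4$, every prior has $D\le N+4$.*

*Proof.* Predict $x$ by the model with parameters $(S'^2,m')$ computed from $x'$. The divergence from $P_\theta$ to this prediction is
$$\frac{NJ}2\left(\log\frac{S'^2}{\sigma^2}+\frac{\sigma^2}{S'^2}-1\right)+\frac{J|m'-\mu|^2}{2S'^2}.$$
Here $kS'^2/\sigma^2\sim\chi^2_k$ and $J|m'-\mu|^2/\sigma^2\sim\chi^2_N$ are independent. The logarithm has negative mean, and $\mathbf E(\sigma^2/S'^2)=k/(k-2)$. The expected divergence is thus at most
$$\frac{NJ}{k-2}+\frac{Nk}{2(k-2)}\le4+N,$$
where we used $NJ\le2k$. ∎

**Theorem 2.** *Consider the Neyman-Scott problem with $k\ge4$ and any proper prior. If $\hat\sigma^2$ is given by a $\delta$-optimal code-book and $0<\eta\le1/2$, then*
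$$\mathrm{Prob}\big(|\log(\hat\sigma^2/\sigma^2)|>4\eta\big)\le65\,(N+5)^{1/3}e^{-k\eta^2/24}+2\delta .$$
*Consequently, let $\Pi$ be any proper prior on $(\sigma^2,\mu_1,\mu_2,\dots)$, and use $\delta_N$-optimal code-books with $\sum_N\delta_N<\infty$. Then, at $\Pi$-almost every parameter value,*
$$\hat\sigma^2=\sigma^2+O\big(\sqrt{\log N/N}\big)\quad\text{almost surely.}$$

*Proof.* The standard $\chi^2$ tail bound gives $P_\theta(|S^2/\sigma^2-1|>\eta)\le2e^{-k\eta^2/8}$. Outside this event, $|\log(S^2/\sigma^2)|\le2\eta$. The first claim follows from Corollary 1.1 and Lemma 4.

For $\eta=6\sqrt{(\log N)/k}$, the bound is $O(N^{-7/6})+2\delta_N$. The second claim follows from the Borel-Cantelli lemma and Fubini's theorem. ∎

Theorem 2 covers every proper truncation of the prior $\sigma^{-N-1}$, with the same constants. The counterexample of [6] therefore depends on the prior being improper.

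We now turn to an arbitrary sequence of observations $x_1,x_2,\dots$. A subscript $N$ refers to the problem in which the first $N$ of them are seen.

**Definition 4.** A quantity $\psi_N(\theta)$ is *exponentially estimable* if there are estimators $\tilde\psi_N$ such that, for each $\eta>0$, $\sup_\theta P_\theta\big(d(\tilde\psi_N,\psi_N(\theta))>\eta\big)$ decays exponentially in $N$.

For example, suppose that the $x_n$ are independent given $\theta$. By Hoeffding's inequality, $N^{-1}\sum_{n\le N}\mathbf E[\varphi(x_n)|\theta]$ is then exponentially estimable for every bounded $\varphi$.

**Theorem 3.** *Let $F_N$ be $\delta_N$-optimal for $\Pi$, with $\delta_N$ zero or exponentially small. Let the data come from a prior $\Pi'$ such that*
$$\log(D_N'+1)=o(N),\qquad\limsup_N\frac1N\log\frac{r_N'}{r_N}\le0\quad\text{almost surely.}\tag{3}$$
*Then $d\big(\psi_N(F_N(x)),\psi_N(\theta)\big)\to0$ almost surely for every exponentially estimable $\psi_N$.*

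*Proof.* Fix $\eta$ and take the sets $A_\theta$ of Corollary 1.1. For some $c>0$ and all large $N$, both their size and $\delta_N$ are at most $e^{-cN}$. With $M=e^{cN/2}$, the bound of Theorem 1 is summable. By (3), $r_N'\le Mr_N$ eventually. Hence $\tilde\psi_N$ is eventually within $\eta$ of $\psi_N(F_N(x))$. It is also eventually within $\eta$ of $\psi_N(\theta)$. ∎

In the corollaries below, $F_N$ is as in Theorem 3. The first is the claim of Dowe and Wallace for problems with incidental parameters.

**Corollary 3.1.** *Suppose that the $x_n$ are independent given $\theta$ and that $\sup_nI(\theta;x_n)<\infty$. Then SMML is strongly consistent for each exponentially estimable quantity, at $\Pi$-almost every $\theta$.*

*Proof.* Take $\Pi'=\Pi$. Predicting by the product of the marginals of the $x_n$ gives $D_N\le\sum_{n\le N}I(\theta;x_n)=O(N)$. ∎

For i.i.d. data, a law is in the *Kullback-Leibler support* of a prior if each of its Kullback-Leibler neighbourhoods has positive prior mass. By a lemma of Schwartz [8], the second condition in (3) then holds when $r_N'$ is the product density of that law.

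**Corollary 3.2.** *Consider any i.i.d. problem on a Polish space, with any proper prior. If the true law is in the Kullback-Leibler support, then the law estimated by SMML converges weakly to it, almost surely.*

*Proof.* Let $\Pi'$ be the point mass at the true parameter, so that $D_N'=0$. Apply Theorem 3 to $\psi(\theta)=\mathbf E[\varphi(x_1)|\theta]$, for $\varphi$ in a countable convergence-determining family of bounded continuous functions. ∎

**Corollary 3.3.** *In the Neyman-Scott problem, let the prior first choose a pair $(\sigma,G)$ and then draw the $\mu_n$ independently from $G$. Then $\hat\sigma^2\to\sigma^2$ almost surely under every pair $(\sigma,G)$ for which the law of one group is in the Kullback-Leibler support.*

*Proof.* Let $\Pi'$ fix $\sigma$ and draw the $\mu_n$ from $G$. The groups are then i.i.d., so Lemma 4 and Schwartz's lemma give (3). The quantity $\log\sigma^2$ is exponentially estimable by $\log S^2$. ∎

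### D. The threshold is sharp

**Theorem 4.**

*(a) For every $\epsilon\in(0,1/2)$ and $\lambda\ge1$ there is a proper problem with $D\le\lambda$, a binary quantity $\psi$, and an estimator $\tilde\psi$ that errs with probability $\epsilon$ under every $\theta$, such that every $\delta$-optimal $F$ has*
$$\mathrm{Prob}\big(\psi(F(x))=\tilde\psi\big)\le5(\epsilon\lambda)^{-1/2}+\delta .$$

*(b) For every $c>0$ there is a problem with independent observations, one incidental parameter per observation, a fixed proper prior and $D_N=O(e^{cN})$, in which SMML is inconsistent for an exponentially estimable binary quantity. This holds for all $\delta_N$-optimal code-books with $\delta_N\to0$.*

*Proof.* Identify $(0,1]$ with the circle. For $\lambda\ge1$, the function
$$a_\lambda(y)=\lambda^{-1}\min(e^{\lambda-1},1/y)$$
is a probability density on it, and $1/\lambda\le a_\lambda(y)\le1/(\lambda y)$.

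Let $\psi\in\{0,1\}$ and $\mu_1,\mu_2,\ldots\in(0,1]$ be independent and uniform. The observation $x_n=(b_n,y_n)$ is generated as follows. With probability $1-\epsilon$, we have $b_n=\psi$ and $y_n-\mu_n$ has density $a_{\lambda_n}$. Otherwise $b_n=1-\psi$ and $y_n$ is uniform. Predicting by the uniform density gives $D_N\le\sum_{n\le N}\lambda_n$.

Let $x^-$ be the data with $y_N$ omitted. Marginally $y_N$ is uniform and independent of $x^-$, so $r(x)=r(x^-)$. Consider a code point $\theta$ with $\psi(\theta)=b_N$, and let $s>0$. The set of $y_N$ for which $q_F(\theta)f(x|\theta)\ge s\,r(x)$ has length at most
$$\frac{q_F(\theta)f(x^-|\theta)}{s\lambda_N\,r(x^-)}.$$
Integrating against $r(x^-)$ and summing over $\theta$,
$$\mathrm{Prob}\big(\psi(F(x))=b_N,\ g_F\ge s\,r\big)\le\frac1{s\lambda_N}.\tag{4}$$

Now take the list with entries $(\psi,\mu)=(0,\mu^0)$ and $(1,\mu^0)$, for any fixed $\mu^0$, each of weight $w/2$. Since $r\le(1-\epsilon)^N$, the entry with $\psi=1-b_N$ shows that
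$$g_\Lambda\ge\frac{w\rho}2\,r,\qquad\rho=\left(\frac\epsilon{1-\epsilon}\right)^N\prod_{n<N}\lambda_n^{-1}.$$
By Lemma 1, $g_F\ge w\rho\,r/(2e)$ except with probability $w+\delta$. Combining this with (4) and optimising over $w$,
$$\mathrm{Prob}\big(\psi(F(x))=b_N\big)\le5(\rho\lambda_N)^{-1/2}+\delta .$$

Part (a) is the case $N=1$, with $\tilde\psi=b_1$.

For (b), choose $\epsilon<1/2$ with $\log\frac{1-\epsilon}\epsilon<c$. Let $\lambda_n=e^{cn}$ when $n$ is a factorial, and $\lambda_n=1$ otherwise. The majority of the $b_n$ estimates $\psi$ with exponentially small error. Along the factorials, however, $\rho\lambda_N\to\infty$. There SMML returns $1-b_N$ with probability tending to $1$, and so errs with probability tending to $1-\epsilon$. ∎

Thus the product $\epsilon D$ in Theorem 1 marks the correct threshold, and the growth condition in (3) cannot be relaxed to any exponential rate.

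### E. Relating SMML to the posterior

We return to Neyman-Scott, and examine SMML on the scale $N^{-1/2}$.

**Definition 5.** A *hierarchical normal prior* draws $(\sigma,\tau)$ from a continuous probability density on $(0,\infty)^2$, and then draws the $\mu_n$ independently from $N(0,\tau^2)$.

We use the statistics and parameters
$$t=\left(\log S^2,\ \log\frac{J|m|^2}N\right),\qquad u(\theta)=\left(\log\sigma^2,\ \log\Big(\sigma^2+\frac{J|\mu|^2}N\Big)\right).$$
On the half-plane $H=\{u_2>u_1\}$, let $\beta(u)=e^{u_2-u_1}-1$ be the signal-to-noise ratio. Let $p$ be the prior density of $U_0=(\log\sigma^2,\log(\sigma^2+J\tau^2))$, and let $H_+=\{u\in H:p(u)>0\}$.

Under $P_\theta$, the central limit theorem gives $\sqrt N(t-u(\theta))$ the limiting covariance
$$\Sigma(u)=\mathrm{diag}\left(\frac2{J-1},\ \frac{2+4\beta}{(1+\beta)^2}\right).$$
A false oracle would reproduce this covariance.

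**Theorem 5.** *Under a hierarchical normal prior, let $F_N$ be $\delta_N$-optimal with $\delta_N\to0$, and put $\hat z=\sqrt N\big(t-u(F_N(x))\big)$. Then $(t,\hat z)\Rightarrow(U,Z)$, where $U$ has density $p$ and, given $U$, the vector $Z$ is centred normal with covariance*
$$\hat\Sigma(U)=\mathrm{diag}\left(\frac2{J-1},\ \frac4{2+\beta(U)}\right).$$
*Moreover, under the joint law of parameter and data,*
$$\sqrt N(\hat\sigma^2/\sigma^2-1)\Rightarrow N\big(0,\,4/(J-1)\big).$$

The first entries of $\Sigma$ and $\hat\Sigma$ agree. The second entry of $\hat\Sigma$ is strictly smaller for every $\beta>0$; at $\beta=1$ it is $4/3$ rather than $3/2$. So SMML is asymptotically a false oracle for $\sigma^2$, but not for $\sigma^2+J|\mu|^2/N$.

The proof compares SMML with a random code-book. We reward each code point with a small bonus depending on its residual, and show that no code-book does better than a random one even with the bonus included (Lemma 7). Without the bonus, SMML must do as well as a random code-book (Lemma 8). Differentiating in the size of the bonus then identifies the law of the residual.

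We need two preliminary lemmas. Spheres carry the uniform probability measure. For a unit vector $\zeta$, we call $\{\omega:\omega\cdot\zeta>c\}$ a *cap at height $c$*.

**Lemma 5.** *Fix $a\in(0,1/2)$. A countable family of caps in the unit sphere of $\mathbb R^N$, at heights in $[a,1-a]$ and with measures summing to $B$, leaves uncovered a set of measure at least $e^{-B}-o(1)$. The $o(1)$ term is uniform over such families as $N\to\infty$.*

The proof is in Appendix A.

Caps arise as follows. Let $\omega=m/|m|$ and $\zeta=\mu/|\mu|$. The pair $(t,\omega)$ is sufficient.

Under the marginal, $\omega$ is uniform and independent of $t$. The vector $t$ equals $U_0$ plus the independent noise $\big(\log(\chi_k^2/k),\log(\chi_N^2/N)\big)$. This noise tends to $0$, and its density tends to $0$ uniformly outside each neighbourhood of the origin. The density $p_N$ of $t$ therefore converges to $p$ locally uniformly on $H$.

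Under $P_\theta$, the density $a_u(t)$ of $t$ depends only on $u=u(\theta)$. Given $t$, the density of $\omega$ is $e^\ell$, where
$$\ell=\kappa\,\omega\cdot\zeta-\log\int e^{\kappa\,\omega'\cdot\zeta}d\omega',\qquad\kappa=N\sqrt{\beta(1+\beta)}\;e^{(t_2-u_2)/2},$$
and $\beta=\beta(u)$. (If $\mu=0$, then $\ell=0$.) Thus
$$\frac{f(x|\theta)}{r(x)}=\frac{a_u(t)\,e^{\ell}}{p_N(t)}.\tag{5}$$
For fixed $t$, the set $\{\ell>l\}$ is a cap. Write $Q_{u,t}(l)$ for its measure, and put
$$h_N(u,t,l)=N^{-1/2}\,a_u(t)\,e^l\,Q_{u,t}(l).$$
Let $b_N(u)$ be the conditional mean of $\ell$ under $P_\theta$, given $t=u$.

Finally, put $V_0=\beta/(1+2\beta)$. Let $n_u(z,\xi)$ be the normal density on $\mathbb R^2\times\mathbb R$ under which
$$z\sim N(0,\Sigma(u)),\qquad\xi\mid z\sim N(V_0z_2/2,\ V_0).$$
The variance of $\xi$ is
$$V(u)=V_0+\frac{V_0^2\,\Sigma_{22}}4=\frac{\beta(2+\beta)}{2(1+\beta)^2}<\frac12 .$$
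Since $\Sigma_{22}V_0/V=4/(2+\beta)$, the law of $z$ given $\xi=0$ is $N(0,\hat\Sigma(u))$. This conditioning is the source of the discrepancy in Theorem 5.

**Lemma 6.** *Let $\mathcal K\subset H$ be compact and let $R>0$ be fixed.*

1. *Uniformly over $u\in\mathcal K$, $|z|\le R$ and $\xi\in\mathbb R$,*
$$h_N\big(u,\ u+z/\sqrt N,\ b_N(u)+\xi\sqrt N\big)\to n_u(z,\xi).$$
*In this range, $a_u(u+z/\sqrt N)/N$ is eventually bounded away from $0$ and $\infty$. If also $|\xi|\le R$, the height of the cap is $\sqrt{\beta/(1+\beta)}+o(1)$.*
2. *There is a constant $C_{\mathcal K}$ such that $\sqrt N\,e^lQ_{u,t}(l)\le C_{\mathcal K}$ for all $u,t\in\mathcal K$, all $l$ and all large $N$.*
3. *There is a constant $C$ such that $P_\theta(|t-u(\theta)|>s)\le C/(Ns^2)$ for all $\theta$ and all $s\in(0,1]$.*

The proof is in Appendix B.

For $g=g_F$ or $g=g_\Lambda$, define the *score*
$$Y[g]=\log\frac{g(x)}{r(x)}+\frac12\log\big(2\pi NV(t)\big),$$
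where we set $V=1$ outside $H$. For a bounded, uniformly continuous function $\varphi$ on $\mathbb R^2\times\mathbb R^2$, put
$$A(\varphi)=\sup_{u\in H,\ \xi\in\mathbb R}\sqrt{2\pi V(u)}\int e^{\varphi(u,z)}\,n_u(z,\xi)\,dz .$$
Note that $A(0)=1$.

**Lemma 7.** *For any sequence of code-books $F_N$, any such $\varphi$ and any $y\in\mathbb R$,*
$$\limsup_N\mathrm{Prob}\big(Y[g_{F_N}]+\varphi(t,\hat z)>y\big)\le1-\exp\big(-A(\varphi)e^{-y}\big).\tag{6}$$
*For compact $\mathcal K\subset H_+$ there is also a constant $C=C(\mathcal K,y)$ such that, for all $R>0$,*
$$\limsup_N\mathrm{Prob}\big(Y[g_{F_N}]>y,\ t\in\mathcal K,\ |\hat z|>R\big)\le C/R^2.\tag{7}$$

*Proof.* Fix $\mathcal K$, and choose $\eta\in(0,1]$ so that the closed $\eta$-neighbourhood of $\mathcal K$ lies in $H_+$. The constants $C$ below do not depend on $N$, $R$ or the code-book.

Let $\theta_i$ be the code points, with probabilities $q_i>0$. Put $u_i=u(\theta_i)$ and $z_i=\sqrt N(t-u_i)$. Let $E_i$ be the event that $t\in\mathcal K$ and
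$$\log\frac{q_if(x|\theta_i)}{r(x)}+\frac12\log\big(2\pi NV(t)\big)+\varphi(t,z_i)>y .$$
On $\{t\in\mathcal K\}$, the event in (6) is contained in $\bigcup_iE_i$, up to a null set. By (5), the section of $E_i$ at $t$ is the cap $\{\ell>l_i(t)\}$, where
$$e^{-l_i(t)}=q_i\,e^{\varphi(t,z_i)-y}\sqrt{2\pi NV(t)}\ \frac{a_{u_i}(t)}{p_N(t)}.$$
Since $dz_i=N\,dt$, this gives
$$\mathrm{Prob}(E_i,\ t\in dt)=q_i\,e^{\varphi(t,z_i)-y}\sqrt{2\pi V(t)}\;h_N(u_i,t,l_i(t))\,dz_i .\tag{8}$$
We divide $E_i$ into three parts.

*The part where $|t-u_i|>\eta$.* On $E_i$ we have $r(x)\le C\sqrt N\,q_if(x|\theta_i)$. By Lemma 6(3), this part has probability at most $Cq_i/\sqrt N$.

*The part where $|t-u_i|\le\eta$ and $|z_i|>R$.* By (8) and Lemma 6(2), its probability is at most $Cq_iP_{\theta_i}(|z_i|>R)$, which is at most $Cq_i/R^2$.

Summing these two bounds over $i$, with $\varphi=0$, proves (7).

*The part where $|z_i|\le R$.* If this part is non-empty, put $\xi_i=(-\log q_i-b_N(u_i))/\sqrt N$. Here $l_i(t)=-\log q_i+O(\log N)$, so $l_i(t)=b_N(u_i)+(\xi_i+o(1))\sqrt N$. By (8) and Lemma 6(1), the probability of this part is at most
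$$q_ie^{-y}\left(\sqrt{2\pi V(u_i)}\int e^{\varphi(u_i,z)}n_{u_i}(z,\xi_i)\,dz+o(1)\right),$$
uniformly in $i$. As $V<1/2$, the indices with $|\xi_i|>R$ contribute at most $Ce^{-R^2}+o(1)$ in total.

For the remaining indices, the sections are caps at heights in a fixed interval $[a,1-a]$. Let $B(t)$ be the sum of their measures. The last display gives $\mathbf EB(t)\le A(\varphi)e^{-y}+o(1)$. Apply Lemma 5 for each $t$, and then Jensen's inequality. These caps cover probability at most
$$1-\mathbf Ee^{-B(t)}+o(1)\le1-\exp\big(-A(\varphi)e^{-y}\big)+o(1).$$
To obtain (6), let $N\to\infty$, then $R\to\infty$, and then let $\mathcal K$ exhaust $H_+$. ∎

**Lemma 8.** *There are random lists $\Lambda_N$, independent of $x$ and of expected weight $1$, such that for every $y$,*
$$\liminf_N\mathrm{Prob}\big(Y[g_{\Lambda_N}]>y\mid x\big)\ge1-\exp(-e^{-y}),$$
*uniformly for $t$ in compact subsets of $H_+$.*

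*Proof.* A pair $(u,\zeta)$ with $u\in H$ determines a parameter value. Take a Poisson process of such pairs with intensity $p(u)e^{b_N(u)}\,du\,d\zeta$, and give each pair the weight $e^{-b_N(u)}$. The expected weight of this list is $1$.

Fix $x$. By (5), the entry $(u,\zeta)$ has score above $y$ exactly when $\ell>l$, where
$$e^{-l}=e^{-b_N(u)-y}\sqrt{2\pi NV(t)}\ \frac{a_u(t)}{p_N(t)}.$$
As $\ell$ is symmetric in $\omega$ and $\zeta$, the set of such $\zeta$ has measure $Q_{u,t}(l)$. Put $z=\sqrt N(t-u)$. For $|z|\le R$ we have $l=b_N(u)+O(\log N)$. The number of entries with $|z|\le R$ and score above $y$ is therefore Poisson, with mean
$$e^{-y}\sqrt{2\pi V(t)}\int_{|z|\le R}\frac{p(u)}{p_N(t)}\,h_N(u,t,l)\,dz\ \longrightarrow\ e^{-y}\sqrt{2\pi V(t)}\int_{|z|\le R}n_t(z,0)\,dz .$$
The right-hand side tends to $e^{-y}$ as $R\to\infty$. Both limits are locally uniform in $t\in H_+$. ∎

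*Proof of Theorem 5.* Write $Y_N=Y[g_{F_N}]$. Pass to a subsequence along which $(t,\hat z,Y_N)\Rightarrow(U,Z,Y)$, allowing $Z$ and $Y$ to be infinite for now. The variable $U$ has density $p$. It suffices to identify the law of $(U,Z)$.

Let $\mathcal G$ be an independent variable with distribution function $\exp(-e^{-y})$. Its mean is Euler's constant $\gamma$. By (6) with $\varphi=0$, the variable $Y$ is stochastically smaller than $\mathcal G$, so $Y^+$ is integrable.

For a bound in the other direction, divide the weights of $\Lambda_N$ by $\eta>0$ and apply Lemma 1. Averaging over the list, with Jensen's inequality, gives
$$\mathbf E\max\big(Y[g_{\Lambda_N}]-Y_N,\ \log\eta\big)\le\log(1+\eta)+\delta_N .$$
The left-hand side equals
$$\log\eta+\int_{\log\eta}^\infty\mathrm{Prob}\big(Y[g_{\Lambda_N}]>Y_N+s\big)\,ds .$$
By monotonicity, the bound in Lemma 8 is also uniform in $y$. Since $Y_N$ is a function of $x$, the integrand has lower limit at least $\mathrm{Prob}(\mathcal G>Y+s)$. Fatou's lemma gives
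$$\mathbf E\max(\mathcal G-Y,\ \log\eta)\le\log(1+\eta).$$
Hence $Y$ is finite and integrable. Letting $\eta\to0$,
$$\mathbf EY\ge\gamma .\tag{9}$$
Because $Y$ is finite, (7) shows that $Z$ is finite as well.

Let $\chi$ be continuous with compact support in $H$, and let $\varphi_0$ be bounded and Lipschitz. Put
$$\varphi(u,z)=\chi(u)\left(\varphi_0(z)-\int\varphi_0\,dN(0,\hat\Sigma(u))\right).$$
Under $n_u$, the law of $z$ given $\xi$ is $N(0,\hat\Sigma(u))$ shifted by a multiple of $\xi$. The conditional mean of $\varphi$ is therefore at most $C|\xi|$ in absolute value. By Hoeffding's lemma, for every real $b$,
$$A(b\varphi)\le\sup_\xi\exp\big(-\xi^2+C|b\xi|+Cb^2\big)\le e^{C'b^2}.$$
By (6), $Y+b\varphi(U,Z)$ is stochastically smaller than $\mathcal G+C'b^2$. Taking expectations and using (9),
$$b\,\mathbf E\varphi(U,Z)\le C'b^2\qquad\text{for all real }b.$$
Thus $\mathbf E\varphi(U,Z)=0$. Since $\chi$ and $\varphi_0$ are arbitrary, $Z$ given $U$ has law $N(0,\hat\Sigma(U))$.

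For the last claim, put $z^0=\sqrt N(t-U_0)$. This vector is tight and independent of $U_0$, and $z^0_1\Rightarrow N(0,2/(J-1))$. Given $z^0$, the density of $t$ is $p(\cdot-z^0/\sqrt N)$. By continuity of translation in $L^1$, the law of $(t,z^0)$ is within $o(1)$ of a product law in total variation. The same holds for $(x,z^0)$, because the law of $x$ given $t$ does not depend on $U_0$.

Hence $\hat z$ and $z^0$ are asymptotically independent, and
$$\sqrt N\log(\hat\sigma^2/\sigma^2)=z_1^0-\hat z_1\Rightarrow N\big(0,\,4/(J-1)\big).$$
The claim follows by the delta method. ∎

## Appendix A. Proof that caps cover no better than at random

We prove Lemma 5. We use the following product inequality [14, Lemma 4.1].

> Let $X_1,\dots,X_n$ be jointly normal with standard marginals, possibly with singular covariance. Let $f_i:\mathbb R\to[0,\infty)$ be bounded and log-concave, with $\mathbf Ef_i(X_i)>0$ and $\mathbf E[X_if_i(X_i)]=0$. Then $\mathbf E\prod_if_i(X_i)\ge\prod_i\mathbf Ef_i(X_i)$.

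The next lemma adapts the tilting argument of [14, Section 5] to unequal thresholds.

**Lemma 9.** *For every $\eta>0$ there is an $s_0>0$ such that, for all such $X_i$ and all thresholds $\tau_i\ge s_0$,*
$$\mathrm{Prob}(X_i\le\tau_i\text{ for all }i)\ge\exp\Big(-(1+\eta)\sum_i\big(1-\Phi(\tau_i)\big)\Big).$$

*Proof.* For $s>0$ and a standard normal $X$, let
$$\Psi(s)=\min_\alpha\log\mathbf E[e^{\alpha X};X\le s]=\min_\alpha\left(\frac{\alpha^2}2+\log\Phi(s-\alpha)\right).$$
The function being minimised is strictly convex and coercive. Its minimiser $\alpha(s)$ is smooth in $s$ and satisfies $\alpha=\Phi'(s-\alpha)/\Phi(s-\alpha)>0$. It follows that $\Psi'(s)=\alpha(s)$, and that the function $v\mapsto e^{\alpha(s)v}\mathbf 1\{v\le s\}$ satisfies the hypotheses of the product inequality. Trying $\alpha=0$ shows that $\Psi\le0$. Trying $\alpha=1/s$ shows that $\Psi(s)\to-\infty$ as $s\to0$.

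Write $X_i=\Gamma\cdot e_i$, with $\Gamma$ a standard normal vector and $|e_i|=1$. The function
$$\Omega(v)=-\frac{|v|^2}2+\sum_i\Psi(\tau_i+v\cdot e_i)$$
attains its maximum on the open set where all the arguments of $\Psi$ are positive. At the maximiser $v$, put $s_i=\tau_i+v\cdot e_i$. Stationarity gives $v=\sum_i\alpha(s_i)e_i$. Shifting $\Gamma$ by $v$ and applying the product inequality,
$$\mathrm{Prob}(X_i\le\tau_i\text{ for all }i)=e^{-|v|^2/2}\,\mathbf E\prod_ie^{\alpha(s_i)X_i}\mathbf 1\{X_i\le s_i\}\ge e^{\Omega(v)}\ge e^{\Omega(0)}.$$

It remains to estimate $\Omega(0)=\sum_i\Psi(\tau_i)$. For large $s$, the derivative of $\alpha^2/2+\log\Phi(s-\alpha)$ at $\alpha=s^{-2}$ is positive, so $\alpha(s)<s^{-2}$. Hence, as $s\to\infty$,
$$\Psi(s)\ge\log\Phi(s-s^{-2})=-(1+o(1))\big(1-\Phi(s)\big).\qquad∎$$

*Proof of Lemma 5.* It suffices to treat finite families with $B\le B_0$, for an arbitrary constant $B_0$. Let the caps have centres $\zeta_i$ and heights $c_i$, and let $Q(c)$ be the measure of a cap at height $c$.

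The density of $\omega\cdot\zeta$ is proportional to $(1-c^2)^{(N-3)/2}$. Its logarithmic derivative is at most $-(N-3)a$ for $c\ge a$. By log-concavity its hazard rate is increasing, and at $1-a$ that rate is $O(N)$. So for $c\in[a,1-a]$, $s\ge0$ and large $N$,
$$Q(c+s)\le e^{-aNs/2}Q(c),\qquad Q(c-s)\le e^{CNs}Q(c),\tag{10}$$
where $C$ depends only on $a$.

Fix $\eta>0$, take $s_0$ from Lemma 9, and let $M$ be a large constant. Let $\omega_0$ be uniform, and let $\Gamma$ be standard normal in the hyperplane orthogonal to $\omega_0$. Put
$$\rho=\sqrt{1+\frac{M^2|\Gamma|^2}{N^2}},\qquad\omega=\frac{\omega_0+M\Gamma/N}\rho,\qquad\rho_0=\sqrt{1+\frac{M^2(N-N^{3/4})}{N^2}}.$$
By rotation invariance, $\omega$ is uniform and independent of $\rho$. With probability tending to $1$ we have $\rho\ge\rho_0$. In that case, $\omega$ can lie in the $i$th cap only if the event
$$H_i=\big\{(\omega_0+M\Gamma/N)\cdot\zeta_i>c_i\rho_0\big\}$$
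occurs.

These events are hardly more likely than the caps themselves. Indeed,
$$N(\rho-\rho_0)^+\le\frac{M^2}{2N}\big(|\Gamma|^2-N+N^{3/4}\big)^+,$$
and the right-hand side tends to $0$ in probability, with exponential moments of each fixed order bounded for large $N$. By (10),
$$\mathrm{Prob}(H_i)=\mathbf EQ(c_i\rho_0/\rho)\le Q(c_i)\,\mathbf Ee^{CN(\rho-\rho_0)^+}=(1+o(1))\,Q(c_i).\tag{11}$$

Given $\omega_0$, each $H_i$ is a half-space event for $\Gamma$. Call $i$ *heavy* if $\mathrm{Prob}(H_i\mid\omega_0)>1-\Phi(s_0)$. For large $N$, a heavy index satisfies
$$\omega_0\cdot\zeta_i>c_i\rho_0-\frac{Ms_0}N\ge c_i+\frac{aM^2/3-Ms_0}N .$$
By (10), we can fix $M$, depending only on $a$ and $\eta$, so that this has probability at most $\eta\,Q(c_i)$. The probability that some index is heavy is then at most $\eta B_0$.

When no index is heavy, Lemma 9 applies conditionally on $\omega_0$. Using Jensen's inequality and (11),
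$$\begin{aligned}\mathrm{Prob}(\text{no }H_i\text{ occurs})&\ge\mathbf E\exp\Big(-(1+\eta)\sum_i\mathrm{Prob}(H_i\mid\omega_0)\Big)-\eta B_0\\&\ge e^{-(1+\eta+o(1))B}-\eta B_0 .\end{aligned}$$
Let $N\to\infty$ and then $\eta\to0$. ∎

## Appendix B. Proof of the local limit estimates

We prove Lemma 6.

*The law of $t$.* Under $P_\theta$, the variables $e^{t_1-u_1}$ and $e^{t_2-u_2}$ are independent. They have mean $1$ and variances $\Sigma_{11}/N$ and $\Sigma_{22}/N$, both at most $2/N$. Chebyshev's inequality gives part 3.

The first variable is $\chi_k^2/k$. The second is distributed as the average of $N$ independent copies of $(\sqrt\beta+X)^2/(1+\beta)$, with $X$ standard normal. The characteristic function of $(\sqrt\beta+X)^2$ is bounded in modulus by that of $X^2$. Fourier inversion and dominated convergence therefore give the local central limit theorem, uniformly for bounded $\beta$. After taking logarithms, $a_u(u+z/\sqrt N)/N$ converges to the $N(0,\Sigma(u))$ density at $z$, uniformly for $u\in\mathcal K$ and $|z|\le R$.

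*The law of $\ell$ given $t$.* Up to a constant, $c=\omega\cdot\zeta$ has log-density $\kappa c+\frac{N-3}2\log(1-c^2)$. The second derivative of this function is
$$-(N-3)\frac{1+c^2}{(1-c^2)^2}\le-(N-3),$$
and its maximiser $c_*$ solves $c_*/(1-c_*^2)=\kappa/(N-3)$. Expand about $c_*$, using the displayed bound for domination. The density of $\sqrt N(c-c_*)$ is then uniformly within $o(1)$ of the centred normal density of variance $(1-c_*^2)^2/(1+c_*^2)$, and its first two moments are within $o(1)$ of the normal ones. This holds uniformly for $\kappa/N$ in compact subsets of $(0,\infty)$.

Let $d_\kappa$ be the conditional density of $\ell$. Changing measure from the uniform law to $e^\ell d\omega$,
$$e^lQ_{u,t}(l)=\int_0^\infty e^{-s}\,d_\kappa(l+s)\,ds .\tag{12}$$
For $u,t\in\mathcal K$, the ratio $\kappa/N$ stays in a compact subset of $(0,\infty)$. Hence $\sup d_\kappa=O(N^{-1/2})$, which proves part 2.

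Now let $t=u+z/\sqrt N$ with $|z|\le R$. Then $c_*^2=\beta/(1+\beta)+o(1)$, and so
$$\frac{\mathrm{Var}(\ell\mid t)}N=\beta(1+\beta)\,\frac{(1-c_*^2)^2}{1+c_*^2}+o(1)=V_0+o(1).$$
In this exponential family, the derivative of $\mathbf E(\ell\mid t)$ with respect to $\log\kappa$ is $\mathrm{Var}(\ell\mid t)$. Moving $t$ from $u$ to $u+z/\sqrt N$ changes $\log\kappa$ by $z_2/(2\sqrt N)$. Therefore
$$\mathbf E(\ell\mid t)=b_N(u)+\sqrt N\,\big(V_0z_2/2+o(1)\big).$$
By (12), for $l=b_N(u)+\xi\sqrt N$, the quantity $\sqrt N\,e^lQ_{u,t}(l)$ converges uniformly to the $N(V_0z_2/2,V_0)$ density at $\xi$. Multiplying by the limit of $a_u(t)/N$ gives $n_u(z,\xi)$.

Finally, the cap $\{\ell>l\}$ has height $\mathbf E(c\mid t)+\big(l-\mathbf E(\ell\mid t)\big)/\kappa$. For bounded $z$ and $\xi$ this is $\sqrt{\beta/(1+\beta)}+o(1)$, which completes part 1. ∎
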